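# ULAM STABILITY IN NEGATIVE CURVATURE: THE SHARP RANGE OF THE BOUNDARY CRITERION IN DIMENSION AT LEAST THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst and Théra proved that a proper lower semicontinuous convex function, bounded below on a normed space, has Ulam stable approximate minima exactly when its sublevel sets have bounded boundaries. We determine how far this criterion extends in negative curvature. Let $0<\alpha\le1$ be nonincreasing and let $\beta\ge1$ be nondecreasing. Consider the complete Riemannian manifolds of a given dimension $m\ge3$ whose sectional curvatures lie, up to constant factors, between $-\beta(r)$ and $-\alpha(r)$, where $r$ is the distance to a base point. The criterion holds on all of them if and only if $\int_0^\infty\alpha/\sqrt\beta=\infty$. Whenever the integral converges, we construct such a manifold with a smooth Ulam stable convex function all of whose nonempty sublevel sets have unbounded boundaries. On Hadamard manifolds the criterion holds with no further assumption.

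*2020 Mathematics Subject Classification.* 49J53, 49K40, 53C20.

*Key words and phrases.* Ulam stability, approximate minima, Attouch–Wets convergence, totally convex sets, negative curvature.

## 1. Statement of the problem

Throughout, a *manifold* $M$ is a smooth, connected, complete Riemannian manifold without boundary. We write $d$ for its distance, $K$ for its sectional curvatures, and $r=d(o,\cdot)$ for the distance to a base point $o$. For nonempty sets $E,C\subset M$, we put $d_C=d(\cdot,C)$ and $e(E,C)=\sup_E d_C$.

A function $f:M\to\mathbb R\cup\{+\infty\}$ is *convex* if it is convex along every geodesic, minimizing or not. Its sublevel sets are then *totally convex*: they contain every geodesic segment whose ends they contain. Let $\Gamma_b(M)$ be the class of proper lower semicontinuous convex functions which are bounded below. For $f\in\Gamma_b(M)$ and $\varepsilon>0$, set
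$$\mathfrak A_\varepsilon(f)=\{x\in M: f(x)\le\inf f+\varepsilon\}.$$

We write $f_n\to f$ for Attouch–Wets convergence, that is, uniform convergence on bounded sets of the distance functions to the epigraphs. This convergence is metrizable. Since closed balls are compact, it is equivalent to the following two conditions (see [3]):
$$\liminf f_n(x_n)\ge f(x)\quad\text{whenever }x_n\to x;\tag{1}$$
$$\text{for every }x\text{ there is }x_n\to x\text{ with }f_n(x_n)\to f(x).\tag{2}$$

A function $f\in\Gamma_b(M)$ is *Ulam stable* if
$$e\big(\mathfrak A_\varepsilon(f_n),\mathfrak A_\varepsilon(f)\big)\to0$$
for every $\varepsilon>0$ and every sequence $f_n\to f$ in $\Gamma_b(M)$. We say that *the boundary criterion holds on $M$* if the Ulam stable members of $\Gamma_b(M)$ are exactly those whose sublevel sets all have bounded boundaries.

Ernst and Théra [9, Theorem 1] established this criterion in every real normed space. They concluded that stability is governed by the boundary of the sublevel sets, rather than by coercivity. In a normed space, however, the criterion adds to the coercive functions only the constants and the functions of one variable. Since it involves only distances and geodesics, it can be tested in a much larger setting. Our purpose is to find the point at which it stops being true.

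### 1.1. The curvature threshold

Fix a nonincreasing function $\alpha:[0,\infty)\to(0,1]$ and a nondecreasing function $\beta:[0,\infty)\to[1,\infty)$. No regularity is assumed. Call $M$ *$(\alpha,\beta)$-pinched* if, for some base point and some $c\ge1$,
$$-c\,\beta(r(x))\le K\le-\frac{\alpha(r(x))}{c}\qquad\text{at every }x\in M.\tag{3}$$
Our main result (Theorem 1) states that, in each dimension $m\ge3$, the boundary criterion holds on all $(\alpha,\beta)$-pinched manifolds if and only if
$$\int_0^\infty\frac{\alpha(r)}{\sqrt{\beta(r)}}\,dr=\infty.\tag{4}$$

For $\alpha=(1+r)^{-\mu}$ and $\beta=(1+r)^{\nu}$, with $\mu,\nu\ge0$, this reads $\mu+\nu/2\le1$. Thus the criterion holds whenever $K$ lies between two negative constants, whatever the topology. It can fail when $K\le-1$, and it can fail when $-1\le K<0$.

### 1.2. Earlier results

In normed spaces, the stability of coercive functions follows from the work of Beer and Lucchetti [4], and [9] gives the full characterization. Later stability results of which we are aware either truncate the sets under comparison (Royset [12]) or assume that the perturbed minimizers stay bounded (Schötz [13]; Bounja, Laayouni and Sakat [7]). We know of no earlier study of the necessity of the boundary condition on manifolds.

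Several geometric ideas are borrowed. Convexity of distance functions and negatively curved warped metrics go back to Bishop and O'Neill [5]. Anderson [2] used the strict convexity supplied by negative curvature to deform convex sets. Parkkonen and Paulin [11] studied this strict convexity for neighbourhoods of convex sets under constant pinching, and our Lemma 2 is a local estimate of the same kind.

For $\alpha\equiv1$, condition (4) is the one known from the Omori–Yau maximum principle (see Borbély [6]), and Lemma 3 uses an exhaustion function typical of that theory. Ancona [1] showed that convex hulls can be very large on Hadamard manifolds of unbounded curvature. By Proposition 2 below, such manifolds still satisfy the boundary criterion. Our counterexample rests instead on short geodesic loops.

### 1.3. Scope and plan of the article

Section 2 proves the criterion, in every dimension, on Hadamard manifolds and on $(\alpha,\beta)$-pinched manifolds satisfying (4). Section 3 constructs a counterexample for every pair $(\alpha,\beta)$ violating (4) and every dimension $m\ge3$, and ends with Theorem 1. For surfaces we prove only that (4) is sufficient.

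## 2. Manifolds on which the boundary criterion holds

### 2.1. Sublevel sets with a bounded boundary

One half of the criterion needs no curvature assumption. The argument is adapted from [9, Proposition 1]. We isolate the step which will be used again.

**Lemma 1.** *Suppose that $f\in\Gamma_b(M)$ is not Ulam stable. Then there are $\varepsilon,\delta>0$, closed totally convex sets $C_n$ and points $z_n\in C_n$ such that, with $L=\mathfrak A_\varepsilon(f)$:*

*i) every cluster point of a sequence $c_n\in C_n$ belongs to $L$;*

*ii) $d_L(z_n)=\delta$ for all $n$.*

*In particular, $r(z_n)\to\infty$.*

*Proof of Lemma 1:* Choose $\varepsilon,\delta>0$ and $f_n\to f$ with $e(\mathfrak A_\varepsilon(f_n),L)>\delta$ for all $n$. By (2), $\limsup(\inf f_n)\le\inf f$. Pick $y\in L$ and $y_n\to y$ with $f_n(y_n)\to f(y)$, and set
$$\mu_n=\max\{f_n(y_n),\inf f_n+\varepsilon\},\qquad C_n=\{f_n\le\mu_n\}.$$
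Then $\limsup\mu_n\le\inf f+\varepsilon$, so (1) gives i). The set $C_n$ is connected and contains both $y_n$ and $\mathfrak A_\varepsilon(f_n)$. After discarding finitely many terms, we therefore find $z_n\in C_n$ satisfying ii). By i) and ii), the sequence $(z_n)$ has no cluster point. △

**Proposition 1.** *On any manifold, a function $f\in\Gamma_b(M)$ whose sublevel sets have bounded boundaries is Ulam stable.*

*Proof of Proposition 1:* Otherwise, the points $z_n$ of Lemma 1 would tend to infinity while staying at distance $\delta$ from the bounded set $\partial L$. △

### 2.2. Two second order estimates

Assume that $K\le0$. We use the following standard facts (see [8, Chapter II.2]). On the universal cover $\widetilde M$, the distance is jointly convex and is smooth off the diagonal. The nearest point projection $\pi$ onto a nonempty closed convex subset of $\widetilde M$ is well defined and nonexpansive.

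If $C\subset M$ is nonempty, closed and totally convex, its preimage in $\widetilde M$ is convex, and $d_C$ lifts to the distance to that preimage. Hence $d_C$ is convex. At $x\notin C$, its lift is touched from above by the smooth function $d(\cdot,\pi(x))$. It is therefore differentiable there, with the same gradient.

A unit speed shortest geodesic from $C$ to a point outside $C$ extends to a ray $\gamma$ with $d_C(\gamma(t))=t$ for all $t\ge0$, because $d_C$ is convex and $1$-Lipschitz. By passing to limits, we see that every point of $\partial C$ is the origin of such a *normal ray*.

For a function $\phi$ of one variable, put $\Delta_h\phi=\phi(h)+\phi(-h)-2\phi(0)$.

**Lemma 2.** *Assume that $K\le-\alpha(r)$. Let $C$ be nonempty, closed and totally convex, and let $0<\delta\le1/2$. If $\sigma$ is a unit speed geodesic and $x=\sigma(0)$ satisfies $d_C(x)>\delta$, then*
$$\liminf_{h\downarrow0}h^{-2}\Delta_h(d_C^2\circ\sigma)\ge\delta^2\alpha(r(x)+1).\tag{5}$$

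*Proof of Lemma 2:* Put $a=\alpha(r(x)+1)$ and $\phi=d_C\circ\sigma$. We work in $\widetilde M$, where $K\le-a$ on the unit ball about $x$.

For small $h$, let $\sigma_h:[-h,h]\to C$ be the geodesic, possibly constant, with $\sigma_h(\pm h)=\pi(\sigma(\pm h))$. The smooth function $\ell(s)=d(\sigma(s),\sigma_h(s))$ satisfies $\ell\ge\phi>\delta$ and $\ell(\pm h)=\phi(\pm h)$. Thus
$$\Delta_h\phi\ge\Delta_h\ell=h^2\ell''(s_h)\quad\text{for some }s_h\in[-h,h].$$

Let $J$ be the normal part of the variation field along the unit speed segment from $\sigma(s_h)$ to $\sigma_h(s_h)$. Both ends move along geodesics, so the second variation formula has no boundary terms. It yields
$$\ell''(s_h)\ge\int_0^\delta\big(|J'|^2+a|J|^2\big)\ge\frac{a\delta}{2}|J(0)|^2.$$
The last inequality follows by integrating $|J(0)|^2\le2|J(t)|^2+2\delta\int_0^\delta|J'|^2$ over $t\in[0,\delta]$ and using $a\delta^2\le1$.

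As $h\to0$, the segment converges to $[x,\pi(x)]$, so $|J(0)|^2\to1-\phi'(0)^2$. Finally,
$$\Delta_h(\phi^2)=2\phi(0)\Delta_h\phi+(\phi(h)-\phi(0))^2+(\phi(-h)-\phi(0))^2.$$
The lower limit in (5) is therefore at least $a\delta^2(1-\phi'(0)^2)+2\phi'(0)^2\ge a\delta^2$. △

**Lemma 3.** *Assume that $-\beta(r)\le K\le0$ and that (4) holds. There is a continuous function $u\ge0$ on $M$, tending to $+\infty$ as $r\to\infty$, such that*
$$\limsup_{h\downarrow0}h^{-2}\Delta_h(u\circ\sigma)\le\alpha(r(x)+1)\tag{6}$$
*for every unit speed geodesic $\sigma$, where $x=\sigma(0)$.*

*Proof of Lemma 3:* Set
$$\omega(t)=\frac{\alpha(t+1)}{2\sqrt{\beta(t)}},\qquad u=\int_0^{\sqrt{1+r^2}}\omega(t)\,dt.$$
The function $\omega$ is positive and nonincreasing. Its integral diverges by (4), since $\beta(t)\le\beta(t+1)$.

Lift a shortest geodesic from $o$ to $x$ to $\widetilde M$, and lift $\sigma$ through its endpoint. Let $\tilde r$ be the distance to the lift of $o$. Along $\sigma$ we have $r\le\tilde r$, with equality at $x$.

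Put $b=\sqrt{\beta(r(x))}$. Along the lifted segment $K\ge-b^2$. By Hessian comparison, the eigenvalues of $\nabla^2(\tilde r^2/2)$ at $x$ are at most $br\coth(br)\le1+br$ (they equal $1$ if $r=0$). Consequently, the Hessian at $x$ of the smooth function $P=\sqrt{1+\tilde r^2}$ has eigenvalues at most $(1+br)/\sqrt{1+r^2}\le2b$.

The primitive of $\omega$ is increasing and concave, so
$$u(\sigma(\pm h))-u(x)\le\omega(P(x))\big(P(\sigma(\pm h))-P(x)\big).$$
Since $2b\,\omega(P(x))\le2b\,\omega(r(x))=\alpha(r(x)+1)$, we obtain (6). △

### 2.3. A sequence of destabilizing functions

We first select the points at which new minima will be placed. Write $L_\tau=\{f\le\tau\}$.

**Lemma 4.** *Assume that $K\le0$. Let $f\in\Gamma_b(M)$ be Ulam stable, with $\inf f=0$, and suppose that some sublevel set of $f$ has an unbounded boundary. Then there are $\varepsilon>0$ and points $x_j$ such that*
$$r(x_j)\to\infty,\qquad d_{L_\varepsilon}(x_j)=1,\qquad\sup_j d_{L_\tau}(x_j)<\infty\quad\text{for all }\tau>0.\tag{7}$$

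*Proof of Lemma 4:* Suppose first that $\partial L_0$ is unbounded. Along a normal ray from $y\in\partial L_0$, the function $f$ is convex, zero at the origin and positive afterwards. The ray thus leaves $L_1$, and meets $\partial L_1$ at a point $z$ with $d(y,z)=d_{L_0}(z)$. If $\partial L_1$ were bounded, $\partial L_0$ would be bounded too.

Hence, in all cases, $\partial L_\varepsilon$ is unbounded for some $\varepsilon>0$. Moving a unit distance along normal rays of $L_\varepsilon$, we obtain points $x_j$ with the first two properties.

It remains to show that $e(L_\varepsilon,L_\tau)<\infty$ for $0<\tau<\varepsilon$. Stability, applied to the sequence $(1-1/n)f$, $n\ge2$, gives $\tau'\in(\tau,\varepsilon)$ with $e(L_{\tau'},L_\tau)\le1$. Let $x\in L_\varepsilon$ and $\theta=(\tau'-\tau)/(\varepsilon-\tau)$. The point at fraction $\theta$ of a shortest geodesic from $L_\tau$ to $x$ belongs to $L_{\tau'}$, and its distance to $L_\tau$ is $\theta\,d_{L_\tau}(x)$. Thus $d_{L_\tau}(x)\le1/\theta$. △

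**Proposition 2.** *The boundary criterion holds on $M$ in each of the following cases:*

*i) $M$ is a Hadamard manifold, that is, $M$ is simply connected and $K\le0$;*

*ii) $M$ is $(\alpha,\beta)$-pinched and (4) holds.*

*Proof of Proposition 2:* By Proposition 1, and after adding a constant to $f$, it suffices to derive a contradiction from the hypotheses of Lemma 4. Take $\varepsilon$ and $(x_j)$ as in (7). For integers $k\ge1$, consider the Lipschitz regularization
$$f^k(x)=\inf_y\{f(y)+k\,d(x,y)\}.$$
It is convex, because its lift to $\widetilde M$ is a partial infimum of a jointly convex function. The functions $f^k$ are nonnegative and $k$-Lipschitz, and they increase pointwise to $f$. It follows that $F_k=\max\{f^k,2/k\}$ satisfies (1) and (2), so $F_k\to f$. Note also that
$$f^k(x_j)\le\varepsilon+k\quad\text{for all }j.\tag{8}$$

We claim that each $F_k$ is a locally uniform limit of continuous members of $\Gamma_b(M)$, each of which attains its minimum at one of the points $x_j$. Granting this, a diagonal argument gives $f_n\to f$ with $e(\mathfrak A_\varepsilon(f_n),L_\varepsilon)\ge1$, the desired contradiction.

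In case i), given $\lambda>0$, choose $j$ with $\lambda r(x_j)\ge\varepsilon+k$. The convex function
$$\max\big\{f^k+\lambda\big(d(\cdot,x_j)-r(x_j)\big),\,2/k\big\}$$
attains its minimum at $x_j$, by (8). It differs from $F_k$ by at most $\lambda r$, which proves the claim.

In case ii), replace $(\alpha,\beta)$ by $(\alpha/c,c\beta)$, so that $c=1$ in (3). Let $u$ be given by Lemma 3, and put
$$C=L_{1/k},\qquad\delta=\frac1{4k^2},\qquad W=d_C^2-\delta^2u.$$
A continuous function on an interval is convex if its lower symmetric second derivative is everywhere nonnegative. By (5) and (6), $W$ is therefore convex along every geodesic contained in $\{d_C>\delta\}$. For $0<\lambda\le1$, set
$$F_{k,\lambda}=\max\{f^k+\lambda W,\,2/k\}.$$
On $\{d_C<2\delta\}$ we have
$$f^k+\lambda W\le\frac1k+2k\delta+4\delta^2\le\frac2k,$$
so $F_{k,\lambda}$ is constant there. The open sets $\{d_C>\delta\}$ and $\{d_C<2\delta\}$ cover $M$, and convexity along a geodesic is a local property. Hence $F_{k,\lambda}\in\Gamma_b(M)$.

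By (7), $W(x_j)\to-\infty$. In view of (8), $F_{k,\lambda}$ attains its minimum at $x_j$ for all large $j$. Finally, $F_{k,\lambda}\to F_k$ locally uniformly as $\lambda\to0$. △

**Remark 1.** The sign of the curvature matters in case i). Let $\Sigma$ be a half-cylinder closed by a smooth convex cap of revolution with pole $y_0$. Then $\mathbb R\times\Sigma$ is simply connected and has $K\ge0$. If $y$ lies on the cylinder, a totally convex set containing $(t,y)$ contains the parallel through that point, which is a closed geodesic. It then contains the meridian joining two opposite points of this parallel, and hence $(t,y_0)$. By Lemma 1, the function $t^2$ is Ulam stable, although its nonempty sublevel sets have unbounded boundaries.

## 3. A characterization of the admissible curvature bounds

Until the statement of Theorem 1, we fix $m\ge3$ and assume that the integral in (4) is finite.

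### 3.1. Geodesic loops in every direction

Let $(\mathbb H,g_0)$ be the hyperbolic space of dimension $m-1$. The index $0$ on norms, distances and Hessians refers to $g_0$. Choose a closed hyperbolic manifold $\mathbb H/\Lambda$ with positive first Betti number. For $m=3$, a surface of genus two will do. Millson [10] proved that such manifolds exist in every higher dimension.

Let $\chi:\Lambda\to\mathbb Z$ be a surjective homomorphism, and put $\Lambda'=\ker\chi$ and $N=\mathbb H/\Lambda'$. Lift to $N$ a closed $1$-form representing a small positive multiple of $\chi$, and take a primitive $v$. For a generator $\Theta$ of the deck group of $N\to\mathbb H/\Lambda$ and some $p>0$, we then have
$$v\circ\Theta=v+p,\qquad|dv|_0\le1,\qquad|\nabla_0^2v|_0\le1.\tag{9}$$
Since $\mathbb H/\Lambda$ is compact, $v:N\to\mathbb R$ is proper and onto.

**Lemma 5.** *There is $D\ge1$ with the following property. For every $y\in\mathbb H$ and every unit vector $\nu$ at $y$, some $\gamma\in\Lambda'$ satisfies $1/D\le d_0(y,\gamma y)\le D$, and the segment $[y,\gamma y]$ makes an angle smaller than $\pi/6$ with $\nu$.*

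*Proof of Lemma 5:* The group $\Lambda$ is torsion-free and not cyclic, so $\Lambda'$ is infinite. The limit set of $\Lambda'$ is therefore nonempty and closed. It is $\Lambda$-invariant because $\Lambda'$ is normal. A cocompact lattice acts minimally on the sphere at infinity, so this limit set is the whole sphere.

Thus, for each $(y,\nu)$, some $\gamma\in\Lambda'\setminus\{1\}$ satisfies the angle condition, and the same $\gamma$ serves for all nearby pairs. Finitely many elements consequently serve for a compact set whose $\Lambda$-translates cover the unit tangent bundle. This gives $D$ on that compact set. Conjugation by $\Lambda$ preserves $\Lambda'$ and extends the conclusion to all pairs. △

The next lemma shows that these directions survive a small change of metric.

**Lemma 6.** *There is $\kappa>0$, depending only on $D$ and $m$, with the following property. Let $B$ be the ball of radius $3D$ about $(0,y)$ in $\mathbb R\times\mathbb H$, for the metric $\bar g=d\tau^2+g_0$. Let $\psi$ be a smooth function with $\psi(0,y)=0$ and $|d\psi|_{\bar g}\le\kappa$ on $B$. Suppose that $1/D\le d_0(y,y')\le D$, and let $\xi$ be the unit initial vector of a shortest geodesic of $d\tau^2+e^{2\psi}g_0$ from $(0,y)$ to $(0,y')$.*

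*Then $\xi$ makes an angle at most $\pi/6$ with the segment $\{0\}\times[y,y']$, and*
$$|d\tau(\xi)|\le2D\sup_B|\psi_\tau|.\tag{10}$$

*Proof of Lemma 6:* Require $e^{3D\kappa}\le3/2$. In $B$, lengths for the two metrics then differ by a factor at most $3/2$. The geodesic $\sigma$ has length $\ell\le3D/2$, whereas leaving $B$ requires length at least $2D$. So $\sigma$ stays in $B$. Parametrize it by $[0,1]$. Its $\bar g$-speed is at most $3D$.

On $B$, the difference of the two Levi-Civita connections is a tensor of norm $O(\kappa)$. The $\bar g$-acceleration of $\sigma$ is thus $O(\kappa D^2)$. By Gronwall's inequality and the homogeneity of $\bar g$, the point $\exp^{\bar g}(\sigma'(0))$ lies within $c\kappa$ of $\sigma(1)$, where $c=c(D,m)$.

Since $\bar g$ is a Hadamard metric, the inverse of its exponential map is nonexpansive. Hence $\sigma'(0)$ differs by at most $c\kappa$ from the initial velocity of the segment, whose norm is at least $1/D$. The two metrics agree at $(0,y)$, and the assertion on the angle follows once $c\kappa\le1/(2D)$.

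Write $\sigma=(\tau,z)$. The geodesic equation gives $\tau''=\psi_\tau e^{2\psi}|z'|_0^2$, so $|\tau''|\le\ell^2\sup_B|\psi_\tau|$. Since $\tau(0)=\tau(1)$, the derivative $\tau'$ vanishes somewhere. Hence $|\tau'(0)|\le\ell^2\sup_B|\psi_\tau|$, and division by $\ell$ gives (10). △

### 3.2. The metric

Put $\eta=\min\{1/40,\kappa/4\}$. We smooth the curvature bounds by convolution with the probability density $\Phi(s)=\eta/(\pi\cosh\eta s)$:
$$a=\Phi*\alpha(|\cdot|),\qquad\rho=\Phi*\beta(|\cdot|)^{-1/2}.$$
These functions are smooth, with values in $(0,1]$. As $|\Phi'|,|\Phi''|\le\eta\Phi$, we have
$$|a'|,|a''|\le\eta a,\qquad|\rho'|,|\rho''|\le\eta\rho.\tag{11}$$
There is also $c_0>0$ with
$$a(s)\ge c_0\,\alpha(|s|),\qquad\rho(s)\ge c_0\,\beta(|s|)^{-1/2}.\tag{12}$$
For $|s|\le1$ this follows from continuity and positivity. For $|s|\ge1$, restrict the convolution to the unit interval adjacent to $s$ on the side of the origin.

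The functions $A_1=\alpha(|\cdot|)$ and $A_2=\beta(|\cdot|)^{-1/2}$ satisfy $(A_1(z)-A_1(z'))(A_2(z)-A_2(z'))\ge0$. Integrating against $\Phi(s-z)\Phi(s-z')$ gives Chebyshev's inequality $a\rho\le\Phi*(A_1A_2)$. Therefore
$$\int_{\mathbb R}a\rho\,ds<\infty,\qquad\lim_{|s|\to\infty}a(s)\rho(s)=0,\tag{13}$$
where the second assertion follows from the first because $a\rho$ is Lipschitz.

Define a smooth proper surjection $s:N\to\mathbb R$ by $v=\int_0^s dz/\rho(z)$. From (9) and (11),
$$ds=\rho\,dv,\qquad|ds|_0\le\rho\le1,\qquad|\nabla_0^2s|_0\le2.\tag{14}$$
Our manifold is
$$M=\mathbb R\times N,\qquad g=dt^2+w^2g_0,\qquad w=\rho(s)\sqrt{1+a(s)\sinh^2t},\tag{15}$$
with a base point at which $t=s=0$. Vectors tangent to the slices $\{t\}\times N$ are called *horizontal*.

**Proposition 3.** *The metric (15) is complete and $(\alpha,\beta)$-pinched, and the function $t^2$ is convex.*

*Proof of Proposition 3:* Since $w\ge\rho$, the functions $t$ and $s$ are $1$-Lipschitz for $g$. The map $(t,s)$ is proper. Hence $g$ is complete, and $|s|\le r$.

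Put $\varphi=\log w$, $A=w_{tt}/w$ and $q=a\sinh^2t/(1+a\sinh^2t)\in[0,1)$. Differentiation gives
$$\varphi_t=\frac{a\sinh t\cosh t}{1+a\sinh^2t},\qquad\varphi_t^2=q^2+aq(1-q),\qquad A=1-(1-a)(1-q)^2.\tag{16}$$
In particular,
$$q^2\le\varphi_t^2\le q\le A,\qquad a\le A\le1.\tag{17}$$
As $t\varphi_t\ge0$, the Hessian $\nabla^2(t^2)=2\,dt^2+2t\varphi_t\,w^2g_0$ is nonnegative.

Next,
$$\varphi_s=\frac{\rho'}\rho+\frac{qa'}{2a},\qquad\varphi_{ss}=\frac{\rho''}\rho-\frac{\rho'^2}{\rho^2}+\frac{qa''}{2a}-\frac{q^2a'^2}{2a^2},\qquad\varphi_{ts}=(1-q)\frac{a'}a\varphi_t.$$
By (11) and (17),
$$|\varphi_s|\le2\eta,\qquad|\varphi_{ss}|\le3\eta,\qquad|\varphi_{ts}|\le\eta\sqrt A.\tag{18}$$
On each slice, (14) then gives $|d\varphi|_0\le2\eta$ and $|\nabla_0^2\varphi|_0\le7\eta$. By the formula for a conformal change of metric, the sectional curvatures of the slice have the form $-(1+\zeta)w^{-2}$, with
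$$|\zeta|\le2|\nabla_0^2\varphi|_0+|d\varphi|_0^2\le18\eta.$$

The shape operator of a slice is $\varphi_t\,\mathrm{Id}$. For horizontal $g$-orthonormal vectors $X,Y$, the Gauss, Riccati and Codazzi equations therefore give
$$K(X,Y)=-(1+\zeta)w^{-2}-\varphi_t^2,\qquad K(\partial_t,Y)=-A,$$
$$|\langle R(X,Y)Y,\partial_t\rangle|=|X\varphi_t|\le\eta\sqrt A/w.$$
Every tangent plane has an orthonormal basis $(\cos\theta\,X+\sin\theta\,\partial_t,\ Y)$ with $X,Y$ as above. Set
$$Q=(w^{-2}+\varphi_t^2)\cos^2\theta+A\sin^2\theta.$$
The mixed term in the curvature of this plane is at most $2\eta|\sin\theta\cos\theta|\sqrt A/w\le\eta Q$ in absolute value. Hence $|K+Q|\le19\eta Q\le Q/2$.

Since $w^{-2}=(1-q)\rho^{-2}$, relation (17) gives
$$\tfrac34\le1-q+q^2\le w^{-2}+\varphi_t^2\le\rho^{-2}.$$
Thus $\frac34a\le Q\le\rho^{-2}$, and
$$-\tfrac32\rho(s)^{-2}\le K\le-\tfrac38a(s).$$
Now (3) follows from (12), from $|s|\le r$, and from the monotonicity of $\alpha$ and $\beta$. △

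### 3.3. Totally convex sets near infinity

In this subsection, $C$ ranges over the nonempty closed totally convex subsets of the manifold (15). All constants are independent of $C$.

**Lemma 7.** *For each $T>0$ there are $c_T,s_T>0$ with the following property. If $(t,y)\notin C$, $|t|\le T$ and $|s(y)|\ge s_T$, then the differential of $d_C(t,\cdot)$ at $y$ has $g_0$-norm at most $c_T\,(a\rho^2)(s(y))$.*

*Proof of Lemma 7:* Write $x=(t_*,y)$ for the point, and $a_*,\rho_*,w_*$ for the values of $a,\rho,w$ there. Note that $w_*\le\rho_*\cosh T$. Lift $x$ to the universal cover $\mathbb R\times\mathbb H$, and use the coordinate $\tau=(t-t_*)/w_*$. Then
$$w_*^{-2}g=d\tau^2+e^{2\psi}g_0,\qquad\psi=\varphi-\varphi(x).$$

On the ball $B$ of Lemma 6 we have $|t|\le T+3D\cosh T$ and $|s-s(y)|\le3D$. By (11), $a\le e^{3D}a_*$ there. From (16) we obtain
$$|\psi_\tau|=w_*|\varphi_t|\le c\,a_*\rho_*\quad\text{on }B,$$
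where $c$ depends only on $T$ and $D$. By (13), we may choose $s_T$ so that this bound is at most $\kappa/2$. The horizontal part of $d\psi$ has $g_0$-norm at most $2\eta\le\kappa/2$. Thus Lemma 6 applies.

Let $\nu$ be a horizontal unit vector at $x$. Take $\gamma$ from Lemma 5 for this direction, apply Lemma 6 with $y'=\gamma y$, and project the geodesic to $M$. Rescaling preserves angles. We obtain a geodesic loop at $x$ whose unit initial vector $\xi$ satisfies
$$\langle\xi,\nu\rangle\ge\tfrac12,\qquad|dt(\xi)|\le2Dc\,a_*\rho_*.\tag{19}$$

The function $d_C$ is convex along this loop and has equal values at its ends. Hence $\langle\nabla d_C(x),\xi\rangle\le0$. Let $G$ be the horizontal part of $\nabla d_C(x)$. If $G\ne0$, choose $\nu=G/|G|$. Since $|\partial_td_C|\le1$, relation (19) gives
$$\tfrac12|G|\le\langle G,\xi\rangle\le|dt(\xi)|\le2Dc\,a_*\rho_*.$$
The norm to be estimated equals $w_*|G|$, which is at most $4Dc\,a_*\rho_*^2\cosh T$. △

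By (13), this estimate can be integrated out to infinity. As a result, one compact set controls all the functions $d_C$ on a slab.

**Lemma 8.** *For all $T,\delta>0$ there is a compact set $Z\subset M$ such that every $z\in M$ with $|t(z)|\le T$ has an associated point $z'\in Z$ satisfying*
$$|d_C(z)-d_C(z')|\le\delta\quad\text{for all }C.\tag{20}$$

*Proof of Lemma 8:* By (9), the sets $N_i=\{ip\le v\le(i+1)p\}$, $i\in\mathbb Z$, are compact and have the same $d_0$-diameter $d_*$. Two points of $N_i$ are joined in $N$ by a $g_0$-geodesic of length at most $d_*$. Along it, $s$ differs by at most $2d_*$ from any of its values on $N_i$. By (11), the function $a\rho^2$ is bounded along this path by a fixed multiple of its minimum on $N_i$.

Let $|t|\le T$ and let $|i|$ be large. The restriction of $d_C(t,\cdot)$ to the path is Lipschitz and nonnegative. Its derivative vanishes almost everywhere on its zero set, and Lemma 7 bounds it elsewhere. Using $ds=\rho\,dv$, we get
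$$\operatorname*{osc}_{N_i}d_C(t,\cdot)\le c\min_{N_i}a\rho^2\le\frac cp\int_{ip}^{(i+1)p}a\rho^2\,dv=\frac cp\int_{s(N_i)}a\rho\,ds,$$
with $c$ independent of $i$, $t$ and $C$.

Consecutive sets $N_i$ intersect. Summing over $i$ and using (13), we find $V>0$ such that the oscillation of $d_C(t,\cdot)$ is at most $\delta$ on each of the sets $\{v\ge V\}$ and $\{v\le-V\}$.

Take $Z=\{|t|\le T,\ |v|\le V\}$. If $z\in Z$, let $z'=z$. Otherwise write $z=(t,y)$ and let $z'=(t,y')$, where $v(y')=\pm V$ has the sign of $v(y)$. △

### 3.4. The main result

**Proposition 4.** *Let $M$ be the manifold (15), and let $f\in\Gamma_b(M)$ be such that $t$ is bounded on each sublevel set of $f$, for instance $f=t^2$. Then:*

*i) every nonempty sublevel set of $f$ has an unbounded boundary;*

*ii) $f$ is Ulam stable;*

*iii) $\mathfrak A_\varepsilon(f_n)\to\mathfrak A_\varepsilon(f)$ in the Hausdorff distance, for every $\varepsilon>0$ and every sequence $f_n\to f$ in $\Gamma_b(M)$.*

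*Proof of Proposition 4:* i) Let $L\subset\{|t|\le T\}$ be a nonempty sublevel set. By Lemma 8, $d_L$ is bounded on the unbounded set $\{0\}\times N$. Hence $L$ is unbounded. Moving in the direction $\partial_t$ shows that every point of $L$ lies within $2T$ of $\partial L$. So $\partial L$ is unbounded.

ii) Suppose not, and take $L,\delta,C_n,z_n$ from Lemma 1. The sequence $t(z_n)$ is bounded. Lemma 8, used with $\delta/3$, provides points $z_n'$ in a fixed compact set such that
$$d_{C_n}(z_n')\le\delta/3,\qquad d_L(z_n')\ge2\delta/3.$$
Let $c_n\in C_n$ be nearest to $z_n'$. The sequence $(c_n)$ is bounded and $d_L(c_n)\ge\delta/3$. This contradicts Lemma 1 i).

iii) Put $E_n=\mathfrak A_\varepsilon(f_n)$ and $L=\mathfrak A_\varepsilon(f)$. By ii), it remains to prove that $e(L,E_n)\to0$.

We first show that $\liminf(\inf f_n)\ge\inf f$. Otherwise, along a subsequence, there are $\mu<\inf f$ and points $x_n\in E_n$ with $f_n(x_n)\le\mu$. By ii), the sequence $t(x_n)$ is bounded. By Lemma 8, the sets $\{f_n\le\mu\}$ then all meet one compact set. Relation (1) produces a point at which $f\le\mu$, which is impossible.

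It now follows from (2) that $d_{E_n}(x)\to0$ whenever $f(x)<\inf f+\varepsilon$. By convexity, such points are dense in $L$. Hence $\max\{d_{E_n}-d_L,0\}$ tends to $0$ pointwise. These functions are equi-Lipschitz, so the convergence is uniform on compact sets.

Given $\delta>0$, apply Lemma 8 to a slab containing $L$. For all large $n$ and all $z\in L$,
$$d_{E_n}(z)\le d_{E_n}(z')+\delta\le d_L(z')+2\delta\le3\delta.$$
This proves iii). △

**Theorem 1.** *Let $m\ge3$, let $\alpha:[0,\infty)\to(0,1]$ be nonincreasing, and let $\beta:[0,\infty)\to[1,\infty)$ be nondecreasing. The boundary criterion holds on every $(\alpha,\beta)$-pinched manifold of dimension $m$ if and only if*
$$\int_0^\infty\frac{\alpha(r)}{\sqrt{\beta(r)}}\,dr=\infty.$$
*If the integral is finite, some $(\alpha,\beta)$-pinched manifold of dimension $m$ carries a smooth convex function $f\ge0$ whose nonempty sublevel sets all have unbounded boundaries, and at which every $\mathfrak A_\varepsilon$, $\varepsilon>0$, is continuous for the Hausdorff distance.*

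*Proof of Theorem 1:* If the integral diverges, apply Proposition 2 ii). If it converges, take the manifold (15) and $f=t^2$, and apply Propositions 3 and 4. △

**Remark 2.** Theorem 1 remains true if only real-valued convex functions are admitted, both as objectives and as perturbations. Indeed, $t^2$ is real-valued, and so is every perturbation of a real-valued function used in Section 2.3.
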